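# FOURTH-ORDER APPROXIMATION OF SMOOTH QUASICONVEX FUNCTIONS, CONVEX NEAR THEIR MINIMIZERS, BY STRONGLY PSEUDOCONVEX POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a $C^\infty$ quasiconvex function on an open convex subset of $\mathbb R^n$, and suppose that $f$ is convex near its minimizers, if it has any. We prove that, on each compact convex set, $f$ is a limit in $C^{4,\alpha}$, for all $\alpha<1$, of polynomials satisfying the strict second-order condition for pseudoconvexity. Nothing is assumed about the other critical points. The convergence is in $C^\infty$ away from the nonminimal points at which the first three derivatives of $f$ vanish.

2020 *Mathematics subject classification*: primary 26B25; secondary 41A29, 52A41, 90C26.

*Keywords and phrases*: quasiconvexity, pseudoconvexity, second-order conditions, convexifiable function, shape-preserving approximation.

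## 1. Introduction

Since the work of Arrow and Enthoven [1], the second-order theory of generalized convexity has rested on two conditions:

$$\langle\nabla f(z),u\rangle=0\ \Longrightarrow\ \langle\nabla^2f(z)u,u\rangle\ge0,\tag{sdp}$$

$$u\neq0,\quad\langle\nabla f(z),u\rangle=0\ \Longrightarrow\ \langle\nabla^2f(z)u,u\rangle>0.\tag{ssp}$$

The first is necessary for quasiconvexity, and the second is sufficient for pseudoconvexity. Crouzeix and Ferland [5] turned (sdp) into a characterization by adding a condition on the behavior of $f$ near its critical points. Nonsmooth versions are due to Luc and Schaible [13] and to Nadi and Zafarani [15], who use regular second-order subdifferentials and also need a side condition. Related results appear in [2, 8, 12].

For convex functions, the gap between the semidefinite and the definite test is harmless, because adding $\varepsilon|z|^2$ closes it. We ask whether this is so for quasiconvex functions. Can the critical points that make side conditions necessary be removed by a perturbation which is small together with its derivatives? Adding a convex function, or even a linear one, may destroy quasiconvexity. The question is also an approximate form of the problem of de Finetti [7] and Fenchel [10]. Indeed, (ssp) makes $e^{\lambda f}$ convex on a compact convex set for large $\lambda$, whereas a quasiconvex function need not be an increasing transform of any convex function.

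Kannai [11] and Mas-Colell [14] approximated convex preferences by regular ones, in a topology that does not control the derivatives of a given utility function; see also [16] for shape-preserving approximation by neural networks. If $f$ has no critical points, it suffices to bend its level sets slightly. Our main result, Theorem 3.9, allows an arbitrary set of nonminimal critical points. It states that *a $C^\infty$ quasiconvex function which is convex near its minimizers is, on each compact convex set, a $C^{4,\alpha}$-limit of polynomials satisfying* (ssp), for all $\alpha<1$.

The proof uses the average of two translates of $f$. Averaging does not preserve quasiconvexity in general. We show that it does so, up to a small error, wherever $f$ is nearly cubic in the direction of translation. On the remaining set, $f$ is so flat that we can average its level sets instead. The latter operation is a familiar one (compare [4, 14]), as is the regularized minimum by which we join the two constructions.

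We do not settle the question to all orders. At nonminimal points where the first three derivatives vanish, we do not know whether convergence in $C^5$ can always be achieved. We also do not know whether the hypothesis at the minimizers can be dropped from Theorem 3.9.

Section 2 collects the definitions and standard facts. Section 3 contains the approximation theorem, the second-order characterization that follows from it, and examples.

## 2. Basic definitions

Throughout, $\Omega\subseteq\mathbb R^n$ is open and convex, $n\ge2$, and $K\subset\Omega$ is compact and convex. Smooth means $C^\infty$, and a minimizer is a global minimizer on $\Omega$. Convergence in $C^{4,\alpha}(K)$ means uniform convergence on $K$ of the derivatives of orders $0,\dots,4$, together with convergence of the fourth derivatives in the $\alpha$-Hölder seminorm.

**Definition 2.1.** A function $f$ on a convex set is *quasiconvex* if all the sets $\{f\le t\}$ are convex. A differentiable $f$ is *pseudoconvex* if $\langle\nabla f(z),z'-z\rangle\ge0$ implies $f(z')\ge f(z)$. A $C^2$ function is *strongly pseudoconvex on $K$* if (ssp) holds at every $z\in K$ (compare [9]).

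**Definition 2.2.** For a smooth $f$, we denote by $Z(f)$ the set of points that are not minimizers and at which $Df$, $D^2f$ and $D^3f$ all vanish.

We write $z=(x,y)\in\mathbb R^{n-1}\times\mathbb R$.

**Definition 2.3.** If $g$ is smooth and $g_y(z)>0$, the level set of $g$ through $z$ is locally the graph of a function of $x$. Its second derivative in the unit direction $e\in\mathbb R^{n-1}$ is

$$\kappa_e(g)(z):=-\frac{\langle\nabla^2g(z)u,u\rangle}{g_y(z)},\qquad\text{where }u=(e,\sigma)\perp\nabla g(z).$$

For functions of two variables, we simply write $\kappa(g)$.

Thus (ssp) holds where $g_y>0$ and $\kappa_e(g)<0$ for all $e$. Adding a linear function of $x$ to $y$ leaves $\kappa_e$ unchanged, while passing to $g(x,y+\varepsilon|x|^2)$ lowers it by $2\varepsilon$.

**Remark 2.4.** We use the following standard facts.

(i) A $C^2$ quasiconvex function satisfies (sdp), since it has no strict local maximum on any line.

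(ii) By compactness, strong pseudoconvexity on $K$ is an open condition in $C^2(K)$. It implies that $\nabla^2g+\lambda\nabla g\otimes\nabla g$ is positive definite on $K$ for large $\lambda$ (compare [6]). Hence $e^{\lambda g}$ has a positive definite Hessian, and $g$ is pseudoconvex on $K$.

(iii) Projective changes of variables preserve quasiconvexity and (ssp), since they only reparametrize segments.

(iv) A semialgebraic function $\omega\ge0$ with $\omega(\lambda)\to0$ as $\lambda\downarrow0$ satisfies $\omega(\lambda)\le\lambda^\gamma$ for some $\gamma>0$ and all small $\lambda$. Also, sets described by quantified polynomial inequalities are semialgebraic. See [3, Ch. 2].

## 3. Approximation and second-order characterization of smooth quasiconvex functions

We begin with three lemmas on polynomials in two variables $(s,v)$. Let $\mathcal P$ be the span of the monomials $s^iv^j$ with $i+2j\le6$. Its members are at most cubic in $v$, and the coefficient of $v^3$ is constant. For any function $G$, put

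$$\bar G(s,v):=\tfrac12\big(G(s,v+1)+G(s,v-1)\big).$$

**Lemma 3.1.** *Let $G\in\mathcal P$ be quasiconvex on $\mathbb R^2$ and nondecreasing in $v$, and suppose that $G(0,\cdot)$ is not constant. Then $\bar G_v(0)>0$ and $\kappa(\bar G)(0)\le0$.*

**Proof.** The polynomial $G_v(0,\cdot)$ is nonnegative, nonzero and at most quadratic. It has at most one zero, so $\bar G_v(0)>0$.

Choose $\sigma$ such that the operator $\partial:=\partial_s+\sigma\partial_v$ satisfies $\partial\bar G(0)=0$. Set

$$p(v):=\partial G(0,v),\qquad q(v):=\partial^2G(0,v).$$

Both are at most quadratic, and (sdp) gives $q\ge0$ at every real zero of $p$. Since $p(1)+p(-1)=0$, we can write $p=p_2(v^2-1)+p_1v$. With $q=q_0+q_1v+q_2v^2$, we must show that $\partial^2\bar G(0)=q_0+q_2\ge0$.

*Case 1: $p_2\ne0$.* Then $p$ has real zeros $v_1,v_2$ with $v_1v_2=-1$. The probability measure on $\{v_1,v_2\}$ with mean zero has second moment $-v_1v_2=1$. The integral of $q$ against it is nonnegative and equals $q_0+q_2$.

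*Case 2: $p_2=0$.* Then $p(0)=0$, so $q_0\ge0$. Write $G=cv^3+a(s)v^2+\cdots$, so that $q_2=a''(0)$. If $c=0$, monotonicity in $v$ forces $a\equiv0$. If $c\ne0$, the slope $\sigma(v)$ of the level curve at $(0,v)$ stays bounded as $v\to\infty$. Applying (sdp) in the direction $(1,\sigma(v))$ gives $a''(0)v^2+O(v)\ge0$. In either event, $q_2\ge0$. □

We need a stable form of this lemma. For $0<\lambda<1$, let $\mathcal G_\lambda$ be the set of $G\in\mathcal P$ whose coefficients have modulus at most $8$, for which $G(0,1)-G(0,-1)\ge\frac12$, and which satisfy

$$G(w)\le\max\{G(w'),G(w'')\}+\lambda\quad(w\in[w',w'']),\qquad G(s,v)\le G(s,v')+\lambda\quad(v\le v')$$

on the square $[-1/\lambda,1/\lambda]^2$.

**Lemma 3.2.** *There are absolute constants $c,\gamma>0$ such that, for all small $\lambda$ and all $G\in\mathcal G_\lambda$, we have $\bar G_v(0)\ge c$ and $\kappa(\bar G)(0)\le\lambda^\gamma$.*

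**Proof.** The sets $\mathcal G_\lambda$ are nonempty and compact, and they decrease as $\lambda\downarrow0$. Lemma 3.1 applies to every member of their intersection. This gives the first inequality and shows that

$$\omega(\lambda):=\max_{G\in\mathcal G_\lambda}\max\{\kappa(\bar G)(0),0\}\to0.$$

The function $\omega$ is semialgebraic, so Remark 2.4(iv) applies. □

**Lemma 3.3.** *Let $F$ be a quasiconvex polynomial on $\mathbb R^2$ which is nondecreasing in $v$, and let $F(0,\cdot)$ have degree $k\ge1$. Then either $F$ is a function of $v+\sigma s$ for some $\sigma$, or $F$ contains a monomial $s^l$ with $l\ge2k$.*

**Proof.** Let $c(s)v^{k'}$ be the leading term of $F$ in $v$. By monotonicity, $k'$ is odd and $c\ge0$. Where $c(s)>0$, the solution $v$ of $F(s,v)=t$ is asymptotic to $(t/c(s))^{1/k'}$ as $t\to\pm\infty$. It is concave in $s$ for both signs of $t$, so $c^{-1/k'}$ agrees with an affine function outside a finite set. Being positive, it is constant. Thus $k'=k$, and we may assume that $c=1$.

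Suppose that $F$ depends on $s$. Let $\beta>0$ be the least number such that $i+\beta j\le\beta k$ for all monomials $s^iv^j$ of $F$. The terms for which equality holds form the polynomial

$$F_0(s,v)=\lim_{\Lambda\to\infty}\Lambda^{-\beta k}F(\Lambda s,\Lambda^\beta v).$$

It depends on $s$, is quasiconvex, and is strictly increasing in $v$. Its level curves are graphs of finite concave functions on $\mathbb R$. The zero level curve $v=\Gamma(s)$ is positively homogeneous of degree $\beta$.

If $\Gamma$ is linear, the concave level curves above it are lines parallel to it. Then $F_0=(v+\sigma s)^k$ with $\sigma\neq0$, and so $\beta=1$. This rules out $\beta<1$, since a concave function of sublinear growth on $\mathbb R$ is constant.

If $\beta=1$, then $F_0$ is odd. Hence $\Gamma$ is odd and concave, and so it is linear. The polynomial $F(s,v-\sigma s)$ now has leading form $v^k$. If it depended on $s$, its exponent $\beta$ would be less than one, which is impossible. Thus the first alternative holds.

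If $\beta>1$, then $\Gamma(0)=\Gamma'(0)=0$ and $\Gamma$ is not linear. After replacing $s$ by $-s$ if necessary, $\Gamma(1)<0$. Therefore $F_0(1,0)>0$, so $F_0$ contains $s^l$ with $l=\beta k$, and $\partial_sF_0(1,0)\ne0$. The level curve through $(1,0)$ is a locally Lipschitz graph, so $\partial_vF_0(1,0)\ne0$ as well. Hence $F_0$ contains $s^iv$ with $i=\beta(k-1)$. It follows that $\beta=l-i$ is an integer, and so $l\ge2k$. □

Next we put a quasiconvex function into a convenient position.

**Lemma 3.4.** *Let $f$ be smooth and quasiconvex on $\Omega$, with no minimizer in $K$. After a projective change of variables defined near $K$, the function $f$ is smooth, bounded and quasiconvex on a set*

$$E=\{(x,y):x\in U,\ y\le T(x)\},$$

*where $U$ is bounded, open and convex, and $T$ is bounded and concave. Moreover, there are an open convex set $V$ with $K\subset V\Subset\operatorname{int}E$, and numbers $t_1<\inf_Vf$, $y_1$ and $L$, such that $f\le t_1$ on $E\cap\{y\le y_1\}$ and*

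$$|\nabla_xf|\le Lf_y\quad\text{near }\overline V.\tag{3.1}$$

**Proof.** Choose a compact convex neighborhood $K'\subset\Omega$ of $K$ and a closed ball $B_0\subset\Omega$ with $t_1:=\max_{B_0}f<\min_{K'}f$. Take coordinates in which $B_0$ is centered at $0$ and $z_n>0$ on $K'$. Apply the map

$$z\mapsto(z_1/z_n,\dots,z_{n-1}/z_n,-1/z_n).$$

Rays from $0$ become upward vertical half-lines. Let $U$ be the interior of the projection of the image of $K'$, and let $T$ describe the upper boundary of that image. Then $E$ lies in the image of $\operatorname{conv}(K'\cup\{0\})\setminus\{0\}$, and its sufficiently low points come from $B_0$. Choose $V$ with closure in the interior of the image of $K'$.

For $z\in K'$ and $b\in B_0$, quasiconvexity gives $\langle\nabla f(z),z-b\rangle\ge0$. Hence $\langle\nabla f(z),z\rangle\ge c|\nabla f(z)|$, which becomes (3.1). □

Until the end of Proposition 3.8, we work in the setting of Lemma 3.4. The positive constants $c,C$ may depend on $f$, on the fixed sets and on the fixed exponents. They do not depend on the point, the direction or the scale. For $z=(x,y)\in V$ and small $r>0$, put

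$$A(z,r):=f(x,y+r)-f(x,y-r).$$

**Lemma 3.5.** *If $R\ge1$ and $Rr$ is small, then*

$$A(z,Rr)\le C\big(R^3A(z,r)+(Rr)^5\big),\tag{3.2}$$

$$|f(x,y\pm Rr)-f(x,y)|\ge cR\,A(z,r)-C(Rr)^5.\tag{3.3}$$

*Also, each point of $V\setminus Z(f)$ has a neighborhood on which $A(\cdot,r)/r^3$ is bounded away from zero for small $r$.*

**Proof.** Let $\sum_{j=1}^4c_jv^j$ be the Taylor polynomial of $f(x,y+v)-f(x,y)$. Since $f$ is monotone in $y$ and all norms on these polynomials are equivalent, both $A(z,h)$ and $|f(x,y\pm h)-f(x,y)|$ are comparable to $\sum|c_j|h^j$, up to errors $O(h^5)$. This gives (3.3). It also gives (3.2), because $A(z,h)=2c_1h+2c_3h^3+O(h^5)$.

If $c_1=c_2=c_3=0$, then (3.1) yields $f(z')-f(z)=O(|z'-z|^4)$, so $z\in Z(f)$. The last assertion follows by continuity. □

Fix $z\in V$ and a unit vector $e$, and consider the vertical plane through $z$ in the direction $e$. In this plane, the convex set $\{f<f(z)\}\cap\operatorname{int}E$ misses $z$ and contains all sufficiently low points over $U$. It therefore lies strictly below a line through $z$ whose slope $\sigma$ satisfies $|\sigma|\le C$. Put

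$$\varphi(s,v):=f(x+se,\,y+\sigma s+v)-f(z).$$

On a fixed neighborhood of $0$, the function $\varphi$ is quasiconvex, its derivatives of each order are uniformly bounded, and

$$\varphi(s,0)\ge0=\varphi(0,0),\qquad|\varphi_s|\le C\varphi_v.\tag{3.4}$$

The next lemma shows that a vertical scale $h$ corresponds to a horizontal scale of almost $\sqrt h$, unless $f$ is very flat.

**Lemma 3.6.** *For each $\eta\in(0,1)$ there are $C,h_0>0$ such that, if $h\le h_0$ and $A(z,h)\ge h^6$, then*

$$|\partial_s^i\partial_v^j\varphi(0)|\le C\,A(z,h)\,h^{-i(1/2+\eta)-j}\qquad(1\le i+j\le10).$$

**Proof.** Let $\theta=\eta/2$ and fix an integer $d\ge14/\theta$. Let $P=\sum P_{ij}s^iv^j$ be the Taylor polynomial of $\varphi$ of degree $d$. Define

$$\|P\|_{\ell,h}:=\sum|P_{ij}|\ell^ih^j,\qquad\nu(h):=\sum|P_{0j}|h^j,$$

$$\ell(h):=\max\{\ell\in[0,\sqrt h\,]:\|P\|_{\ell,h}\le2\nu(h)\}.$$

As before, $\nu(h)$ is comparable to $A(z,h)$ up to $O(h^{d+1})$. It is therefore enough to prove that $\ell(h)\ge h^{1/2+2\theta}$ when $h$ is small and $\nu(h)\ge ch^6$.

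First,

$$\ell(h)\ge ch\quad\text{whenever }h\text{ is small and }h^{d+1}\le\nu(h).\tag{3.5}$$

Indeed, (3.4) gives $|\varphi|\le A(z,Ch)\le C\nu(h)$ on $[-h,h]^2$, and hence $\|P\|_{h,h}\le C\nu(h)$.

We claim that there are $\varepsilon_0>0$ and $\Lambda_0\ge2$ with the following property. If $h\le\varepsilon_0$, $h^{(d+1)/2}\le\varepsilon_0\nu(h)$ and $\ell(h)<\sqrt h$, then

$$\ell(\Lambda h)\le\Lambda^{1/2+\theta}\ell(h)\quad\text{for some }\Lambda\in[2,\Lambda_0].\tag{3.6}$$

Otherwise, take counterexamples with $\varepsilon_0\to0$ and $\Lambda_0\to\infty$, allowing $z$ and $e$ to vary. For each of them, $\|P\|_{\ell(h),h}=2\nu(h)$. Along a subsequence, the functions $\varphi(\ell(h)s,hv)/\nu(h)$ converge locally uniformly on $\mathbb R^2$ to a polynomial $F$, because the Taylor remainders tend to zero.

The limit is quasiconvex and nondecreasing in $v$. It depends on $s$, its restriction $F(0,\cdot)$ has some degree $k\ge1$, and $F(s,0)\ge F(0,0)$. These properties exclude the first alternative of Lemma 3.3, so $F$ contains $s^l$ with $l\ge2k$. But the failure of (3.6) gives, in the limit,

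$$\|F\|_{\Lambda^{1/2+\theta},\Lambda}\le2\Lambda^k\qquad\text{for all }\Lambda\ge2.$$

This is impossible, since $l(1/2+\theta)>k$. The claim is proved.

Now suppose that $\nu(h)\ge ch^6$ and $\ell(h)<h^{1/2+2\theta}$. The inequality

$$\ell(H)<h^\theta H^{1/2+\theta}\tag{3.7}$$

holds for $H=h$. If it holds for some $H\in[h,h^\theta]$, then $\ell(H)<\sqrt H$ and $H^{(d+1)/2}\le h^7\le\varepsilon_0\nu(H)$. By (3.6), it also holds for some $\Lambda H$ with $2\le\Lambda\le\Lambda_0$. After finitely many steps, we obtain (3.7) for some $H\in(h^\theta,\Lambda_0h^\theta]$. Together with (3.5), this gives $cH<H^{3/2+\theta}$, which is false for small $h$. □

We now consider the average

$$f_r(x,y):=\tfrac12\big(f(x,y+r)+f(x,y-r)\big).$$

**Proposition 3.7.** *Let $0<\delta<\frac14$. There are numbers $\omega_r>0$, tending to zero with $r$, such that the following holds for small $r$. At every $z\in V$ with $A(z,r)\ge r^{5-2\delta}$,*

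$$\partial_yf_r(z)\ge cA(z,r)/r\qquad\text{and}\qquad\kappa_e(f_r)(z)\le\omega_r\quad\text{for all }e.$$

**Proof.** With $\gamma$ as in Lemma 3.2, fix $\eta>0$ such that $4\eta<\delta\min\{\gamma/25,1/2\}$. Put

$$A=A(z,r),\qquad R=r^{-\delta},\qquad\ell=r^{1/2+2\eta},\qquad F(s,v)=\varphi(\ell s,rv)/A.$$

By (3.2), we have $(Rr)^6\le A\le A(z,Rr)\le CR^3A$. Applying Lemma 3.6 with $h=r$ and with $h=Rr$, we find that the Taylor coefficients of $F$ satisfy

$$|F_{ij}|\le Cr^{\eta i}\qquad\text{and}\qquad|F_{ij}|\le CR^{3-i/2-j}\qquad(i+j\le10).\tag{3.8}$$

On $[-R,R]^2$, the derivatives of $F$ of order $11$ are bounded by $C\ell^{11}/A\le CR^{-1/2}$. Let $G\in\mathcal P$ consist of the Taylor terms with $i+2j\le6$. Then $F-G$ and its first two derivatives are

$$O\big(R^{-1/2}(1+|s|+|v|)^{11}\big)\quad\text{on }[-R,R]^2.\tag{3.9}$$

Take $\lambda=R^{-1/25}$. For small $r$, (3.9) gives $|F-G|\le\lambda/4$ on $[-1/\lambda,1/\lambda]^2$. The function $F$ is quasiconvex and nondecreasing in $v$, with $F(0,0)=0$ and $F(0,1)-F(0,-1)=1$. Thus the cubic $G(0,\cdot)$ is bounded by $2$ on $[-1,1]$, so its coefficients have modulus at most $8$. The remaining coefficients of $G$ tend to zero by (3.8). Hence $G\in\mathcal G_\lambda$.

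Lemma 3.2 and (3.9) now give $\bar F_v(0)\ge c$ and $\kappa(\bar F)(0)\le\lambda^\gamma+CR^{-1/2}$. Finally,

$$\partial_yf_r(z)=\frac Ar\bar F_v(0),\qquad\kappa_e(f_r)(z)=\frac r{\ell^2}\,\kappa(\bar F)(0)\le r^{-4\eta}\big(r^{\delta\gamma/25}+Cr^{\delta/2}\big),$$

and the last expression tends to zero. □

It remains to deal with the set where $A(z,r)$ is smaller. There we average the level sets. We lower the level sets of $f_r$ by a fixed distance, and the averaged level sets by a fixed amount of level. The lower of the two surfaces is then automatically one for which we have estimates.

Fix open convex sets $V_0,V_1$ with $K\subset V_0\Subset V_1\Subset V$.

**Proposition 3.8.** *Let $0<\delta<\frac14$. For small $r$, there are smooth functions $g_r$ on $V_0$ such that $\partial_yg_r>0$, $\kappa_e(g_r)\le\omega_r$ for all $e$, and*

$$\|g_r-f\|_{C^4(V_0)}\le Cr^{1-4\delta},\qquad\|g_r-f\|_{C^5(V_0)}\le Cr^{-4\delta}.\tag{3.10}$$

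*Moreover, $g_r\to f$ in $C^\infty$ locally on $V_0\setminus Z(f)$.*

**Proof.** *Step 1: the construction.* For $x\in U$ and $t\ge t_1$, let

$$Y(x,t):=\max\{y\le T(x):f(x,y)\le t\}.$$

By quasiconvexity, $\{f\le t\}\cap E$ is the hypograph of $Y(\cdot,t)$. So $Y$ is bounded, concave in $x$ and nondecreasing in $t$, and $f$ is nondecreasing in $y$ above any point where $f>t_1$. After enlarging $L$, each $Y(\cdot,t)$ is $L$-Lipschitz on the projection of $V$. Put

$$Y_1(x,t):=\max\{y\le T(x)-r:f_r(x,y)\le t\},$$

so that $|Y_1-Y|\le r$.

Let $\tau=r^{5-3\delta}$, and let $N$ be a large integer, to be fixed in Step 4. Choose probability densities $\psi_0$ on the unit ball of $\mathbb R^{n-1}$ and $\psi_1$ on $[1,3]$, each the $N$th power of a smooth nonnegative function supported there. We take $\psi_1$ positive on $(1,3)$, increasing on $[1,2]$ and decreasing on $[2,3]$. Define

$$Y_2(x,t):=\iint Y(x-r\xi,\,t-\tau\vartheta)\,\psi_0(\xi)\psi_1(\vartheta)\,d\xi\,d\vartheta.$$

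This function is smooth, concave in $x$ and nondecreasing in $t$, and

$$Y(x,t-3\tau)-Lr\le Y_2(x,t)\le Y(x,t-\tau)+Lr.\tag{3.11}$$

Let $\chi$ be smooth, even and convex, with $\chi(u)=|u|/2$ for $|u|\ge1$. The regularized minimum

$$\mu(a,b):=\frac{a+b}2-r\chi\Big(\frac{a-b}r\Big)$$

is concave, and its partial derivatives are nonnegative with sum one. It is within $r$ of $\min\{a,b\}$, and equals it when $|a-b|\ge r$. With $B=L+4$, set

$$Y_3:=\mu(Y_1-Br,\ Y_2).$$

By (3.11), $Y_2\le Y_1+(L+1)r$, so $|Y_3-Y_2|\le Cr$.

Fix $t_2\in(t_1,\inf_Vf)$. We work on the open set

$$O:=\{(x,t):t>t_2,\ (x,Y_2(x,t))\in V_1\},$$

which is the union of

$$O_1:=O\cap\{Y_1-Br\le Y_2+r\}\qquad\text{and}\qquad O_2:=O\cap\{Y_1-Br\ge Y_2-r\}.$$

For $(x,t)\in O$, write $z=(x,Y_2(x,t))$.

*Step 2: the set $O_1$.* Here (3.11) gives

$$Y_2-Lr\le Y(x,t-\tau)\le Y(x,t)\le Y_2+(B+2)r.$$

Thus $f$ increases by $\tau$ along a vertical segment lying within $Cr$ of $z$. Since $r^5=o(\tau)$, (3.2) implies that $A(\cdot,r)\ge c\tau\ge r^{5-2\delta}$, both at $z$ and at $(x,Y_1)$. Proposition 3.7 yields

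$$f_r(x,Y_1)=t,\qquad\partial_yf_r(x,Y_1)\ge c\tau/r,\qquad\kappa_e(f_r)(x,Y_1)\le\omega_r.\tag{3.12}$$

As $f_r$ is nondecreasing in $y$ above this point, the first two relations determine $Y_1$. They pass to limits, so $O_1$ is closed in $O$. By the implicit function theorem, $Y_1$ is smooth near $O_1$, with $\partial_tY_1>0$ and $\partial_e^2Y_1\le\omega_r$ on $O_1$.

Outside $O_1$ we have $Y_3=Y_2$. Hence $Y_3$ is smooth on $O$, and the properties of $\mu$ give $\partial_e^2Y_3\le\omega_r$.

*Step 3: the set $O_2$.* Here $Y(x,t)\ge Y_2+(L+2)r$. By (3.11), we have $t-3\tau<f(x,y)\le t$ whenever $Y_2+Lr<y\le Y_2+(L+2)r$. It follows from (3.1), (3.2) and Taylor's formula that, for each fixed $M$,

$$|f-t|\le C_M\tau,\qquad|D^jf|\le C_M\tau r^{-j}\quad(1\le j\le5)\qquad\text{within distance }Mr\text{ of }z.\tag{3.13}$$

Put $\widetilde Y(t')=\int Y(x-r\xi,t')\psi_0(\xi)\,d\xi$. We claim that

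$$W:=\tau\,\partial_tY_2(x,t)=\int\psi_1\Big(\frac{t-t'}\tau\Big)\,d\widetilde Y(t')\ge cr.\tag{3.14}$$

We have $\int_1^\vartheta\psi_1\le\psi_1(\vartheta)$ for $1\le\vartheta\le2$, and $\int_\vartheta^3\psi_1\le\psi_1(\vartheta)$ for $2\le\vartheta\le3$. Fubini's theorem therefore gives $|Y_2-\widetilde Y(t-2\tau)|\le W$. If $W<r$, all the points $(x',Y(x',t-2\tau))$ with $|x'-x|\le r$ lie within $Cr$ of $z$. The bound $f_y\le C\tau/r$ in (3.13) then shows that

$$\widetilde Y(t-\tfrac32\tau)-\widetilde Y(t-2\tau)\ge cr.$$

Since $\psi_1\ge c$ on $[\frac32,2]$, the claim follows.

Consequently, $\partial_tY_3>0$ throughout $O$. For $x$ in the projection of $V_1$, the point $(x,Y_2(x,t))$ lies below $V_1$ when $t=t_2$, and above $V_1$ when $t$ is large. Since $|Y_3-Y_2|\le Cr$, the map $(x,t)\mapsto(x,Y_3(x,t))$ is a diffeomorphism of $O$ onto a set containing $V_0$. Define $g_r$ by

$$g_r(x,Y_3(x,t))=t.$$

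Then $\partial_yg_r>0$ and $\kappa_e(g_r)\le\omega_r$.

*Step 4: the estimates.* Near a point of $O\setminus O_2$ we have $Y_3=Y_1-Br$, and so

$$g_r(x,y)=f_r(x,y+Br).\tag{3.15}$$

At the corresponding points, every derivative of $g_r-f$ is $O(r)$.

Now let $(x,t)\in O_2$. The number $W$ is the integral of $\psi:=\psi_0\otimes\psi_1$ against a positive measure of mass at most $C$. Further differentiations in $x$ and $t$ can be put on $\psi$, whose derivatives of order at most four are bounded by $C\psi^{1-4/N}$. Hölder's inequality and (3.14) give

$$r^i\tau^j|D_x^i\partial_t^jY_2|\le CW^{1-4/N}\le Cr^{-4/N}W\qquad(j\ge1,\ i+j\le5).$$

The final bound also holds for $j=0$ and $1\le i\le5$, since the Lipschitz property of $Y$ gives $r^i|D_x^iY_2|\le Cr$.

Suppose that, in addition, $(x,t)\in O_1$. Then (3.12) and (3.13) imply that

$$\tau\,\partial_tY_1\ge cr,\qquad r^i\tau^j|D_x^i\partial_t^jY_1|\le Cr\qquad(1\le i+j\le5).$$

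Also, $A(z,r)\ge c\tau$ and $|f(z)-t|\le C\tau$, so (3.3) gives $Y(x,t-3\tau)\ge Y_2-Cr$. Hence $\widetilde Y(t-\tau)-\widetilde Y(t-3\tau)\le Cr$, and $W\le Cr$.

The chain rule now shows that, at every point of $O_2$,

$$\tau\,\partial_tY_3\ge cW,\qquad r^i\tau^j|D_x^i\partial_t^jY_3|\le Cr^{-20/N}W\qquad(1\le i+j\le5).$$

Freeze $W$ at this point and differentiate implicitly in the variables $x/r$, $y/W$ and $t/\tau$. Since $W\ge cr$, we obtain

$$|D^jg_r|\le C\tau r^{-j-C_0/N}\qquad(1\le j\le5)$$

at $(x,Y_3(x,t))$, where $C_0$ is an absolute constant. Fix $N\ge C_0/\delta$. Together with (3.13), this gives $|D^j(g_r-f)|\le Cr^{5-j-4\delta}$ at that point, for $0\le j\le5$. Thus (3.10) holds.

Finally, (3.13) gives $A(\cdot,r)\le C\tau=o(r^3)$ at all points coming from $O_2$. By Lemma 3.5, (3.15) therefore holds near any given point of $V_0\setminus Z(f)$ once $r$ is small. This proves the last assertion. □

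We can now prove the main result.

**Theorem 3.9.** *Let $f:\Omega\to\mathbb R$ be smooth and quasiconvex, and let $K\subset\Omega$ be compact and convex. Suppose that $f$ is convex in a neighborhood of each of its minimizers that belongs to $K$. Then there are polynomials $p_k$, strongly pseudoconvex on $K$, such that:*

(i) *$p_k\to f$ in $C^{4,\alpha}(K)$ for every $\alpha\in(0,1)$;*

(ii) *every derivative of $p_k$ converges to the corresponding derivative of $f$, uniformly on compact subsets of $K\setminus Z(f)$.*

*In particular, if $D^3f\ne0$ at every nonminimal critical point in $K$, then $p_k\to f$ in $C^\infty(K)$.*

The hypothesis on minimizers holds, for instance, if $K$ contains none, or if the minimum is nondegenerate.

**Proof.** *Case 1: $K$ contains no minimizer.* Use the coordinates of Lemma 3.4. By Proposition 3.8, the function

$$\tilde g_r(x,y):=g_r(x,\,y+\omega_r|x|^2)$$

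satisfies $\partial_y\tilde g_r>0$ and $\kappa_e(\tilde g_r)\le-\omega_r<0$ on a fixed neighborhood of $K$. It is thus strongly pseudoconvex on $K$. Interpolation in (3.10) gives

$$\|g_r-f\|_{C^{4,\alpha}(V_0)}\le Cr^{1-\alpha-4\delta}.$$

Since $\omega_r\to0$, it follows that $\tilde g_r\to f$ in $C^{4,\alpha}$ near $K$ whenever $\alpha<1-4\delta$, and in $C^\infty$ locally off $Z(f)$.

By Remark 2.4(iii), all this remains true in the original coordinates. A diagonal choice with $\delta\downarrow0$ gives smooth, strongly pseudoconvex functions satisfying (i) and (ii). We approximate the $k$th of them by a polynomial, within $1/k$ in $C^{k+5}$ near $K$, and closely enough for Remark 2.4(ii) to apply.

*Case 2: $K$ contains a minimizer.* We may assume that $\min f=0$. By compactness, there are an open convex set $\Omega'$ with $K\subset\Omega'\subset\Omega$ and a number $t_*>0$ such that $\nabla^2f$ is positive semidefinite on the convex set $\Omega'\cap\{f\le2t_*\}$.

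Choose a smooth $\rho:\mathbb R\to[0,1]$, supported in $(-t_*,t_*)$, with $\rho(0)=1$. Take $\varepsilon\in(0,t_*)$ with $\varepsilon\sup|\rho'|<1$. The equation

$$F-\rho(F)\zeta=f(z)$$

defines a smooth function $F(z,\zeta)$ on $\Omega'\times(-\varepsilon,\varepsilon)$. It satisfies $F(z,0)=f(z)$ and

$$\{F\le t\}=\{(z,\zeta):f(z)+\rho(t)\zeta\le t\}.$$

If $\rho(t)=0$, this set is convex because $f$ is quasiconvex. If $\rho(t)\neq0$, it lies over $\Omega'\cap\{f\le2t_*\}$, where $f$ is convex, and so it is again convex. Hence $F$ is quasiconvex.

At a minimizer $z$ of $f$, we have $F_\zeta(z,0)=1$. Thus $K\times\{0\}$ contains no minimizer of $F$, and $(z,0)\in Z(F)$ implies $z\in Z(f)$. Apply Case 1 to $F$ on $K\times\{0\}$ and restrict the resulting polynomials to $\zeta=0$. Restriction preserves (ssp), so the proof is complete. □

For the functions covered by the theorem, we obtain a characterization in which no side condition at the nonminimal critical points appears.

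**Corollary 3.10.** *Let $f:\Omega\to\mathbb R$ be smooth, and convex near each of its minimizers. The following statements are equivalent.*

(i) *$f$ is quasiconvex.*

(ii) *On every compact convex $K\subset\Omega$, $f$ is a $C^4$-limit of polynomials satisfying* (ssp) *on $K$.*

(iii) *On every such $K$, $f$ is a $C^4$-limit of functions $\lambda_k^{-1}\log u_k$, where $\lambda_k>0$ and $u_k$ is smooth and positive, with positive definite Hessian on $K$.*

**Proof.** Theorem 3.9 shows that (i) implies (ii), and Remark 2.4(ii) shows that (ii) implies (iii). The functions in (iii) are quasiconvex on $K$, and quasiconvexity passes to limits. □

Lemma 3.6 also supplies an upper bound to accompany (sdp).

**Corollary 3.11.** *Let $f$ be smooth and quasiconvex, with no minimizer in $K$. For every $\eta\in(0,1)$ there is a constant $C$ such that*

$$0\le\langle\nabla^2f(z)u,u\rangle\le C|\nabla f(z)|^{1-\eta}|u|^2$$

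*whenever $z\in K$, $\nabla f(z)\ne0$ and $\langle\nabla f(z),u\rangle=0$.*

**Proof.** A smooth change of variables alters the Hessian form by $O(|\nabla f|)$, so we may use the coordinates of Lemma 3.4. There, $h:=f_y(z)$ is comparable to $|\nabla f(z)|$, and only small $h$ need be considered. We have $A(z,h)=2h^2+O(h^3)$, and the direction $(e,\sigma)$ defining $\varphi$ is tangent to the level set. Lemma 3.6, applied with $\eta/2$, gives $\varphi_{ss}(0)\le Ch^{1-\eta}$. □

**Example 3.12.** Let $w=y+x^2$ and $f=w^3$ on $\mathbb R^2$. The obvious way to remove the critical points is to take $f+\varepsilon y$. However, at $w=-\sqrt\varepsilon$,

$$\kappa(f+\varepsilon y)=-\frac32+\frac{3x^2}{8\sqrt\varepsilon}.$$

So $f+\varepsilon y$ is not quasiconvex on any fixed neighborhood of the origin when $\varepsilon>0$ is small. By contrast, the average $f_r=w^3+3r^2w$ satisfies (ssp) everywhere.

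**Example 3.13.** Let $w=y+\lambda x^2$ and $f=w^5+x^8w$. In the variables $(x,w)$, the second derivative of the level curves is continuous off the origin and invariant under $(x,w)\mapsto(\Lambda x,\Lambda^2w)$. It is therefore bounded. Since the zero level is $w=0$, the function $f$ is quasiconvex for large $\lambda$.

Here $Z(f)=\{0\}$, and Theorem 3.9 gives convergence in $C^{4,\alpha}$. In this particular case one can do better. The level curves are even and concave, so the polynomials $f(\sqrt{x^2+\varepsilon},\,y+\varepsilon x^2)$ satisfy (ssp), and they converge to $f$ with all derivatives on compact sets. Thus a point of $Z(f)$ need not obstruct convergence to all orders.
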